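# Minimal State Augmentation for Exact Receding-Horizon Linear-Quadratic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider receding-horizon formulations of linear-quadratic dynamic games whose plans are truncations of the infinite-horizon open-loop Nash equilibrium. Benenati and Grammatico obtain this property with terminal costs that depend on the $n$ states and on $n$ further variables shared by the agents. Under their assumptions, we determine how many further variables are needed for each game and horizon. The lower bound holds if the terminal costs are $C^2$ or semialgebraic, or if the further variables are $C^1$ functions of the initial state. For even $n$ and sufficiently many agents, all $n$ variables can be necessary. For two agents, the worst case is $n-1$. If the associated variational inequality is strongly monotone, the worst case is $\lfloor n/2\rfloor$ for two agents and $\lfloor 3n/4\rfloor$ for three to six agents. The variational inequality is then equivalent to a strongly monotone game with one additional player. Computing the minimal number of variables is NP-hard.

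## I. Introduction

In single-agent model predictive control, a suitable terminal cost makes the finite-horizon plan a truncation of the infinite-horizon optimum [2]. Terminal costs play the same role for closed-loop Nash equilibria of unconstrained linear-quadratic (LQ) games [1], [3]. The open-loop Nash equilibrium (OL-NE) is different, because its Riccati matrices [4] are in general not symmetric.

Benenati and Grammatico [1] overcome this difficulty by doubling the state. Their terminal costs depend on the terminal state and on a copy of it, which each agent treats as given. The resulting problem is a variational inequality (VI) whose operator is not a pseudo-gradient [1, Remark 1]. Its plans are exact when they end in a suitable invariant set, and their consistency over time yields stability.

Later work develops solvers for this VI [5]. For unconstrained games, Salizzoni et al. [6] show that ordinary terminal costs approach the OL-NE as the horizon grows, under spectral and nondegeneracy conditions. Their scheme for arbitrary horizons again uses non-symmetric terminal matrices. These results do not say whether nonlinear terminal costs, terminal constraints, or a smaller augmentation could be exact. To our knowledge, no lower bound on the augmentation is available.

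We call the number of additional variables the *order* of a design. Our contributions, under the assumptions of [1], are the following:

- We give a formula for the minimal order of a regular exact design, for every game and horizon (Section III-A). Under controllability conditions, the lower bound also covers designs that only have convergent, time-consistent plans (Section III-B).
- We show that a strongly monotone VI of [1] is equivalent to a strongly monotone quadratic game, in which one additional player chooses the minimal number of variables (Section III-C).
- We construct, for every even $n$, a game in which the order $n$ used in [1] cannot be reduced at any horizon $T\ge4$. For two agents, the worst case is exactly $n-1$ (Section IV-A).
- Under strong monotonicity, we show that the guaranteed saving with $N$ agents lies between $n/(N+1)$ and $1+2(n-1)/(N+2)$. We determine it when $N\le6$ or $N+2$ is a power of two (Section IV-B).

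Section V treats decoupled dynamics and proves NP-hardness.

Several of our tools come from other fields. The question is analogous to that of minimal message spaces [7], and the asymmetry of a Jacobian is used to count hidden variables in demand theory [8]. Summing optimality inequalities along cycles goes back to [9], [10], and fictitious players to [11]. Common isotropic subspaces of skew-symmetric forms are studied in [12], [13]. Over the reals, we find them by the topological method of [14].

## II. Notation and Problem Statement

| Notation | Definition |
|---|---|
| $n,\ m,\ T$ | state dimension, input dimension, horizon |
| $\mathcal I$ | set of agents $\{1,\dots,N\}$ |
| $u_i,\ \boldsymbol u$ | stacked inputs of agent $i$ over the horizon, and $\operatorname{col}(u_i)_{i\in\mathcal I}$ |
| $S_i$ | $B_iR_i^{-1}B_i^\top$ |
| $E_i$ | $[A^{T-1}B_i,\dots,AB_i,B_i]$ |
| $\mathcal R_i$ | image of $E_i$ |
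| $\delta_j,\ \mathbf 1$ | $j$-th unit vector, all-ones vector |

We consider the dynamics and running costs

$$x[t+1]=Ax[t]+\sum_{i\in\mathcal I}B_iu_i[t],\qquad J_i(\boldsymbol u|x_0)=\frac12\sum_{t=0}^{T-1}\left(\|x[t]\|_{Q_i}^2+\|u_i[t]\|_{R_i}^2\right),$$

with $x[0]=x_0$. The set $\mathcal U_T(x_0)$ contains the sequences such that $\boldsymbol u[t]\in\mathbb U$ and $x[t+1]\in\mathbb X$ for $0\le t<T$. Let $H$ be the matrix of the state–costate map

$$\lambda_i^+=A^{-\top}(\lambda_i-Q_ix),\qquad x^+=Ax-\sum_{j\in\mathcal I}S_j\lambda_j^+ .\tag{1}$$

All games in this paper satisfy the following assumption. It collects [1, Assumptions 1–3], with jointly convex constraints as in the VI formulation.

**Assumption 1.**

1. $\mathbb X$ and $\mathbb U$ are closed, convex neighborhoods of the origin. For all $i$, $Q_i\succeq0$ and $R_i\succ0$.
2. $A$ is invertible. For all $i$, $(A,B_i)$ is stabilizable and $(A,Q_i^{1/2})$ is detectable.
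3. $H$ has exactly $n$ eigenvalues in the open unit disk, and its stable subspace is a graph $\{(x,P_1x,\dots,P_Nx):x\in\mathbb R^n\}$.

On this graph, (1) acts as $x^+=\bar Ax$ with $\bar A$ Schur, and

$$P_i=Q_i+A^\top P_i\bar A,\qquad A=\Big(I+\sum_jS_jP_j\Big)\bar A.\tag{2}$$

In particular, $\bar A$ is invertible. The unconstrained OL-NE is $u_i[t]=K_i\bar A^tx_0$, where $K_i=-R_i^{-1}B_i^\top P_i\bar A$ [1, Proposition 1]. We denote its first $T$ inputs by $\boldsymbol u^{\rm OL}(x_0)$.

The VI of [1, Proposition 2] has feasible set $\mathcal U_T(x_0)$ and operator $F=\operatorname{col}(F_i)_{i\in\mathcal I}$, where

$$F_i(\boldsymbol u|x_0)=\nabla_{u_i}J_i(\boldsymbol u|x_0)+E_i^\top P_i\,x[T].\tag{3}$$

By (2), $F(\boldsymbol u^{\rm OL}(x_0)|x_0)=0$. Let $\mathcal N$ be the set of $x_0$ for which $\boldsymbol u^{\rm OL}(x_0)$ satisfies the constraints strictly, that is, with inputs and states in the interiors of $\mathbb U$ and $\mathbb X$. This set is an open neighborhood of the origin.

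**Definition 1.** A *design of order $k$* is a family of functions $W_i:\mathbb R^n\times\mathbb R^k\to\mathbb R\cup\{+\infty\}$, $i\in\mathcal I$. Given a *signal* $z\in\mathbb R^k$, let $\mathcal G(x_0,z)$ be the game with feasible set $\mathcal U_T(x_0)$ and costs

$$J_i(\boldsymbol u|x_0)+W_i(x[T],z).$$

A Nash equilibrium (NE) is a feasible $\boldsymbol u$ with finite costs, such that no agent can lower its cost by a feasible unilateral deviation.

**Definition 2.** A design is *exact* if there are a nonempty open set $\mathcal O\subseteq\mathcal N$ and a map $\zeta:\mathcal O\to\mathbb R^k$ such that $\boldsymbol u^{\rm OL}(x_0)$ is a NE of $\mathcal G(x_0,\zeta(x_0))$ for all $x_0\in\mathcal O$. It is *regular* if at least one of the following holds:

- (a) $\zeta$ is $C^1$;
- (b) all $W_i$ are semialgebraic;
- (c) all $W_i$ are real-valued and $C^2$.

Infinite values model terminal constraints. Case (a) puts no restriction on the terminal costs, while cases (b) and (c) put none on the signal. Some regularity is necessary, since a bijection from $\mathbb R$ to $\mathbb R^k$ reduces any positive order to one.

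The design of [1] is regular and exact, with $k=n$ and $z=x[T]$. Ordinary terminal costs and constraints have order $0$ and always satisfy (a). We look for the smallest order of a regular exact design.

## III. The Minimal Order of an Exact Design

### A. Integrable subspaces

Let $\Psi_i\succ0$ be the Hessian of $J_i$ with respect to $u_i$, and let $G_i$ be the pseudoinverse of $E_i\Psi_i^{-1}E_i^\top$. Then

$$v^\top G_iv=\min\{d^\top\Psi_id:E_id=v\}\qquad\forall v\in\mathcal R_i.\tag{4}$$

Thus $G_i$ measures the second-order cost that agent $i$ pays to displace the terminal state.

**Definition 3.** A subspace $L\subseteq\mathbb R^n$ is *integrable* if, for each $i$, the bilinear form $(v,w)\mapsto v^\top(G_i+P_i)w$ is symmetric and positive semidefinite on $L\cap\mathcal R_i$. We denote by $\kappa_T$ the smallest codimension of an integrable subspace.

Intuitively, the terminal state can move along an integrable subspace without a change of signal. Note that $\kappa_T$ does not depend on the constraints.

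Fix an integrable $L$ of codimension $\kappa_T$, and a matrix $Z$ with orthonormal rows and kernel $L$. There are symmetric matrices $Y_i$ such that

$$w^\top Y_iv=w^\top P_iv\qquad\forall w\in\mathcal R_i,\ v\in L,\tag{5}$$

as we verify in Appendix A. Define

$$W_i^c(x,z)=\tfrac12x^\top Y_ix+x^\top(P_i-Y_i)Z^\top z+\tfrac c2\|Zx-z\|^2.\tag{6}$$

For $c=\infty$, the last term stands for the constraint $Zx=z$.

**Theorem 1.** *Let Assumption 1 hold and let $T\ge1$.*

*(i) Every regular exact design has order at least $\kappa_T$.*

*(ii) The design $(W_i^\infty)_{i\in\mathcal I}$ has order $\kappa_T$ and is regular and exact. Moreover, for every $x_0$, each solution of the VI is a NE of $\mathcal G(x_0,Zx[T])$, where $x[T]$ is its terminal state.*

*Proof.* See Appendix A. ∎

In particular, if some $P_i$ is not symmetric on $\mathcal R_i$, then no ordinary terminal costs or terminal sets are exact, however irregular they are.

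### B. Time consistency and equivalent feedback

The stability proof in [1] relies on the fact that a shifted plan solves the next problem [1, Lemma 2]. One could hope to retain this property, or just the feedback law, with a smaller order. The next result shows when these requirements already imply exactness.

**Proposition 1.** *Let Assumption 1 hold and consider any design.*

*(i) Let $T\ge2$ and let $[A^{T-2}B_i,\dots,B_i]$ have rank $n$ for all $i$. Let $(x[t],\boldsymbol u[t])_{t\ge0}$ be a trajectory that converges to zero and satisfies the constraints strictly. Suppose that, for each $t$, the window $(\boldsymbol u[t],\dots,\boldsymbol u[t+T-1])$ is a NE of $\mathcal G(x[t],z_t)$ for some $z_t$. Then the first window is $\boldsymbol u^{\rm OL}(x[0])$.*

*(ii) Let the game be unconstrained and let every $B_i$ have rank $n$. A NE of $\mathcal G(x_0,z)$ with first input $(K_ix_0)_{i\in\mathcal I}$ equals $\boldsymbol u^{\rm OL}(x_0)$.*

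*Proof.* See Appendix A. ∎

### C. The variational inequality as a game

Under strong monotonicity, the terminal constraint in (6) can be dropped, and the choice of the signal can be left to a player.

**Theorem 2.** *Let Assumption 1 hold and let $F$ be strongly monotone with modulus $\mu>0$. Set $\mathcal D=\operatorname{col}(E_i^\top(P_i-Y_i)Z^\top)_{i\in\mathcal I}$ and choose a finite $c>\|\mathcal D\|^2/\mu$. Consider the game in which agent $i$ minimizes $J_i+W_i^c(x[T],z)$, and an additional player minimizes $\frac c2\|z-Zx[T]\|^2$ over $z\in\mathbb R^{\kappa_T}$.*

*This game has a strongly monotone pseudo-gradient. If $\mathcal U_T(x_0)\neq\emptyset$, its unique variational equilibrium is $(\boldsymbol u^*,Zx^*[T])$, where $\boldsymbol u^*$ solves the VI of [1] and $x^*[T]$ is its terminal state.*

*Proof.* See Appendix A. ∎

This game generates the same controller as [1], also when constraints are active. There is no conflict with [1, Remark 1], which concerns games in the variables $\boldsymbol u$ alone.

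## IV. Worst-Case Games

The games constructed in this section have $A=aI$ with $0<a<1$, $B_i=I$ (so $m=n$), and $Q_i\succ0$. By Proposition 1(ii), in the absence of constraints their lower bounds also hold for regular designs that only reproduce the feedback law.

### A. The general case

**Theorem 3.**

*(i) For every even $n$, there is a game with $N=500n$ agents that satisfies Assumption 1 and has $\kappa_T=n$ for all $T\ge4$.*

*(ii) Every two-agent game that satisfies Assumption 1 has $\kappa_T\le n-1$. For every $n\ge2$, one such game has $\kappa_T=n-1$ for all $T\ge1$.*

*(iii) Each game constructed in (i) and (ii) admits $\gamma>0$ with the following property, at all the stated horizons. Take any design of order $k<\kappa_T$ and any signal map $\zeta$ that is continuous near the origin. For every small $\rho>0$, there is $x_0$ with $\|\bar A^Tx_0\|=\rho$ such that, at $\boldsymbol u^{\rm OL}(x_0)$, some agent of $\mathcal G(x_0,\zeta(x_0))$ has infinite cost or can gain at least $2\gamma\rho^2$ by deviating.*

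*Proof.* See Appendix B. ∎

Hence the doubling of the state in [1] is optimal under the assumptions made there.

### B. The strongly monotone case

Define $\Omega_i=P_i-P_i^\top$. If $F$ is strongly monotone, then so are the diagonal blocks $\Psi_i+E_i^\top P_iE_i$ of its Jacobian. By (4), $v^\top(G_i+P_i)v\ge0$ on $\mathcal R_i$. Therefore,

$$L\text{ is integrable}\iff v^\top\Omega_iw=0\quad\forall v,w\in L\cap\mathcal R_i,\ \forall i\in\mathcal I.\tag{7}$$

A subspace on which a skew-symmetric form vanishes is called *isotropic*. Let $\alpha(\Omega_1,\dots,\Omega_N)$ be the largest dimension of a common isotropic subspace. By (7), $\kappa_T\le n-\alpha$, with equality if $\mathcal R_i=\mathbb R^n$ for all $i$.

For $N=1$, the Riccati equation forces $\Omega_1=0$. We show next that for $N\ge2$ the coupled equations impose no restriction on these forms, up to scaling.

**Lemma 1.** *Let $N\ge2$ and let $\Xi_1,\dots,\Xi_N$ be real skew-symmetric $n\times n$ matrices. For every small $\varepsilon>0$, there is a game with $A=I/2$ and $B_i=I$ that satisfies Assumption 1, has $\Omega_i=\varepsilon\Xi_i$ for all $i$, and has a strongly monotone $F$ for every $T$.*

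*Proof.* See Appendix B. ∎

It remains to find the minimum $\alpha_*(n,N)$ of $\alpha$ over all $N$-tuples of real forms. The upper bound in (8) below is known, and it is sharp over $\mathbb C$ [12]. The real case behaves differently.

**Lemma 2.** *Let $N\ge2$ and let $\nu$ be the largest power of two with $\nu\le N+1$. Then*

$$\left\lceil\frac n\nu\right\rceil\le\alpha_*(n,N)\le1+\left\lfloor\frac{2(n-1)}{N+2}\right\rfloor .\tag{8}$$

*The first inequality is an equality if $N\le6$ or if $N+2$ is a power of two.*

*Proof.* See Appendix B. ∎

**Theorem 4.** *Fix $n,T\ge1$ and $N\ge2$, and let $\nu$ be as in Lemma 2. Let $\kappa^{\rm mon}(n,N)$ be the largest $\kappa_T$ among the games, of any input dimension, that satisfy Assumption 1 and have a strongly monotone $F$. This number does not depend on $T$, and*

$$\left\lceil\frac{N(n-1)}{N+2}\right\rceil\le\kappa^{\rm mon}(n,N)\le\left\lfloor\Big(1-\frac1\nu\Big)n\right\rfloor .$$

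*The upper bound is attained if $N\le6$ or if $N+2$ is a power of two. In particular,*

$$\kappa^{\rm mon}(n,2)=\lfloor n/2\rfloor,\qquad\kappa^{\rm mon}(n,N)=\lfloor3n/4\rfloor\quad\text{for }3\le N\le6.$$

*Proof.* By (7) and Lemma 1, $\kappa^{\rm mon}(n,N)=n-\alpha_*(n,N)$. The claim follows from Lemma 2. ∎

## V. Examples

### A. Agents with decoupled dynamics

Suppose that $F$ is strongly monotone and that the subspaces $\mathcal R_i$ are linearly independent, as happens when each agent controls its own subsystem. Then

$$\kappa_T=\max_{i\in\mathcal I}\tfrac12\operatorname{rank}(E_i^\top\Omega_iE_i).$$

To see this, denote the right-hand side by $k$. The smallest codimension of an isotropic subspace of a single skew-symmetric form is half its rank, so (7) gives $\kappa_T\ge k$. Conversely, choose linear maps $\mathcal R_i\to\mathbb R^k$ with $\Omega_i$-isotropic kernels. By independence, they extend to a single linear map on $\mathbb R^n$, whose kernel is integrable.

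For instance, take $N$ vehicles with decoupled, stable second-order dynamics and coupled costs, under Assumption 1 and strong monotonicity. One scalar signal suffices, whereas the design of [1] has order $2N$.

### B. Games on a graph

Take a graph on $\{1,\dots,n\}$ with at least one edge. Set $A=I/2$ and

$$\bar A=\operatorname{diag}\Big(\frac12-\frac j{20n}\Big)_{j=1}^n,\qquad D=\Big(I-\frac{\bar A}2\Big)^{-1},\qquad\Lambda=\frac{\bar A+\bar A^{-1}}2-\frac54I.\tag{9}$$

Then $0\prec\Lambda\prec I/10$ and $I\prec D\prec4I/3$, and the diagonal entries of $D$ are distinct. For each edge $\{j,l\}$, introduce two agents with

$$B_i=I,\qquad Q_i=I\pm\tfrac13(\delta_j\delta_l^\top+\delta_l\delta_j^\top),\qquad R_i=N\Lambda^{-1}.$$

We have $\sum_iS_iQ_i=\Lambda$. By Lemma 3 in Appendix B, Assumption 1 holds, $P_i=Q_iD$, and $F$ is strongly monotone for every $T$. Each $\Omega_i$ is a nonzero multiple of $\delta_j\delta_l^\top-\delta_l\delta_j^\top$.

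For these forms, $\alpha$ is the independence number of the graph [13, Theorem 3]. Thus $\kappa_T$ is the size of a minimum vertex cover. The data are rational and of polynomial size, so computing $\kappa_T$ is NP-hard when $n$ and $N$ are part of the input, even under strong monotonicity.

## VI. Conclusion

The minimal order of a regular exact design is the smallest codimension of an integrable subspace. The doubled state of [1] is necessary in the worst case. Under strong monotonicity it can always be reduced, and the VI becomes a game with one additional player.

Our lower bounds concern designs that keep the dynamics and stage costs and use a signal common to all agents. They do not imply that stability alone requires an augmentation. The exact value of $\kappa^{\rm mon}(n,N)$ for the remaining $N\ge7$, and the worst case for a fixed input dimension, are left open.

## Appendix

### A. Proofs of Section III

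We first compute the effect of a deviation. Let $\mathcal O$ be an open ball whose closure lies in $\mathcal N$. Let $x_0\in\mathcal O$ and $x=\bar A^Tx_0$. For $v\in\mathcal R_i$, let agent $i$ deviate from $\boldsymbol u^{\rm OL}(x_0)$ by the minimizer in (4). This minimizer is linear in $v$, so the deviation is feasible for $\|v\|\le r$, with $r>0$ uniform on $\mathcal O$.

Since $F=0$ at $\boldsymbol u^{\rm OL}(x_0)$, we have $\nabla_{u_i}J_i=-E_i^\top P_ix$. If $W_i(x,z)$ is finite, the cost of agent $i$ therefore changes by

$$\Delta_i(x,v,z)=W_i(x+v,z)-W_i(x,z)-v^\top P_ix+\tfrac12v^\top G_iv.\tag{10}$$

**Proof of Theorem 1(i).** Shrink $\mathcal O$ to a ball as above and set $\mathcal Y=\bar A^T\mathcal O$, which is open. Let $\mathcal Z$ be the set of $(x,z)\in\mathcal Y\times\mathbb R^k$ such that, for all $i$,

$$W_i(x,z)<\infty,\qquad\Delta_i(x,v,z)\ge0\quad\forall v\in\mathcal R_i,\ \|v\|\le r.\tag{11}$$

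By exactness, $\mathcal Z$ contains the graph of $\xi(x):=\zeta((\bar A^T)^{-1}x)$.

*Case (a).* The rank of a continuous matrix function is constant near a point where it is maximal. After shrinking $\mathcal Y$ once for each agent, we may assume that the restriction of the Jacobian $\xi'(x)$ to each $\mathcal R_i$ has constant rank. Fix $\bar x\in\mathcal Y$ and set $L=\ker\xi'(\bar x)$. Its codimension is at most $k$, so it suffices to prove that $L$ is integrable.

Fix $i$. By the constant rank theorem, the set

$$\mathcal M=\{x\in\mathcal Y\cap(\bar x+\mathcal R_i):\xi(x)=\xi(\bar x)\}$$

is a $C^1$ manifold near $\bar x$, with tangent space $L\cap\mathcal R_i$ at $\bar x$. Take $w_1,\dots,w_p$ in this tangent space and points $x_j=\bar x+\varepsilon w_j+o(\varepsilon)$ in $\mathcal M$, with indices modulo $p$.

Sum the inequalities $\Delta_i(x_j,x_{j+1}-x_j,\xi(\bar x))\ge0$. The values of $W_i$ cancel, and so do the terms $(x_{j+1}-x_j)^\top P_i\bar x$. Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$, we obtain

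$$\sum_{j=1}^p(w_{j+1}-w_j)^\top P_iw_j\le\frac12\sum_{j=1}^p\|w_{j+1}-w_j\|_{G_i}^2.\tag{12}$$

Let $v,w\in L\cap\mathcal R_i$. The cycle $(0,w)$ gives $w^\top(G_i+P_i)w\ge0$. Next, take $w_j=v\cos(2\pi j/p)+w\sin(2\pi j/p)$ and let $p\to\infty$. The right-hand side of (12) is $O(1/p)$, while the left-hand side tends to $\pi(w^\top P_iv-v^\top P_iw)$. Exchanging $v$ and $w$ shows that this quantity is zero. Hence $L$ is integrable.

*Case (b).* The set $\mathcal Z$ is semialgebraic by the Tarski–Seidenberg theorem, and it projects onto $\mathcal Y$. It therefore contains the graph of a semialgebraic map on $\mathcal Y$, and such a map is $C^1$ on a nonempty open subset [15, Chapters 6–7]. The proof of case (a) only uses (11), so it applies to this map.

*Case (c).* Define the $C^1$ map

$$g(x,z)=\operatorname{col}\big(E_i^\top(\nabla_xW_i(x,z)-P_ix)\big)_{i\in\mathcal I}.$$

At a point of $\mathcal Z$, the first- and second-order conditions for (11) at $v=0$ give $g=0$ and $\nabla_x^2W_i+G_i\succeq0$ on $\mathcal R_i$. Let $L=\ker(\partial g/\partial x)$ at this point. For $v\in L$ and $w\in\mathcal R_i$, we have $w^\top P_iv=w^\top\nabla_x^2W_i\,v$. Hence $L$ is integrable, and $\partial g/\partial x$ has rank at least $\kappa_T$.

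Thus, near each point of $\mathcal Z$, some $\kappa_T$ components of $g$ define a submersion. It follows that $\mathcal Z$ is covered by countably many $C^1$ manifolds of dimension $n+k-\kappa_T$. If $k<\kappa_T$, their projections on $\mathbb R^n$ have measure zero and cannot cover $\mathcal Y$. ∎

**Proof of Theorem 1(ii).** We first verify (5). Extend a basis of $L\cap\mathcal R_i$ to a basis of $L$ and to a basis of $\mathcal R_i$, and complete their union to a basis of $\mathbb R^n$. Condition (5) prescribes both orderings of a pair of basis vectors only when both lie in $L\cap\mathcal R_i$. On that subspace $P_i$ is symmetric, so a symmetric $Y_i$ exists.

Since $(I-Z^\top Z)x\in L$, condition (5) gives

$$E_i^\top\big(Y_ix+(P_i-Y_i)Z^\top Zx\big)=E_i^\top P_ix\qquad\forall x\in\mathbb R^n.\tag{13}$$

Let $\boldsymbol u$ solve the VI and set $z=Zx[T]$. Let $d$ be a feasible deviation of agent $i$, and set $v=E_id$. If $v\notin L$, the new cost is infinite. Otherwise, by (5) and (13), the cost changes by

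$$d^\top F_i(\boldsymbol u|x_0)+\tfrac12\big(d^\top\Psi_id+v^\top P_iv\big)\ge\tfrac12v^\top(G_i+P_i)v\ge0.$$

Here we used the VI, then (4), and finally integrability. For $x_0\in\mathcal N$, the sequence $\boldsymbol u^{\rm OL}(x_0)$ solves the VI. The design is thus exact, with the linear signal $\zeta(x_0)=Z\bar A^Tx_0$. ∎

**Proof of Proposition 1.** Consider a NE that satisfies the constraints strictly. Deviations in $\ker E_i$ do not change the terminal cost, so $\nabla_{u_i}J_i=-E_i^\top\lambda_i[T]$ for some vector $\lambda_i[T]$. Define the earlier costates by $\lambda_i[s]=Q_ix[s]+A^\top\lambda_i[s+1]$. Then

$$R_iu_i[s]+B_i^\top\lambda_i[s+1]=0,\qquad0\le s<T,\tag{14}$$

so the state and costates follow (1).

(i) Apply this construction to the windows that start at $t$ and $t+1$. The difference $e$ of their costates for agent $i$ satisfies $e[s]=A^\top e[s+1]$ and $B_i^\top e[s+1]=0$ for $t<s<t+T$. The rank condition gives $e[t+T]=0$. The windows therefore share a single costate sequence.

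As $E_i^\top$ is injective, $\lambda_i[t+T]$ is a fixed linear function of the states and inputs in the window, so it tends to zero. We obtain a trajectory of $H$ that converges to zero. It lies in the stable subspace, and (14) gives $u_i[t]=K_ix[t]$.

(ii) We have $x[1]=\bar Ax_0$, and (14) gives $B_i^\top(\lambda_i[1]-P_ix[1])=0$. Hence $\lambda_i[1]=P_ix[1]$ for all $i$. The claim follows from the invariance of the stable subspace. ∎

**Proof of Theorem 2.** Let $E=[E_1,\dots,E_N]$ and $e=z-Zx[T]$. By (13), the pseudo-gradient is

$$\widehat F(\boldsymbol u,z)=\operatorname{col}\big(F(\boldsymbol u|x_0)+\mathcal De-cE^\top Z^\top e,\ \ ce\big).$$

Let $M$ be the Jacobian of $F$. For an increment $(\boldsymbol d,h)$ of $(\boldsymbol u,z)$, set $\tilde e=h-ZE\boldsymbol d$. The inner product of $(\boldsymbol d,h)$ with the increment of $\widehat F$ is

$$\boldsymbol d^\top M\boldsymbol d+\boldsymbol d^\top\mathcal D\tilde e+c\|\tilde e\|^2\ge\frac\mu2\|\boldsymbol d\|^2+\frac c2\|\tilde e\|^2.$$

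The map $(\boldsymbol d,h)\mapsto(\boldsymbol d,\tilde e)$ is invertible, so $\widehat F$ is strongly monotone. In particular, each cost is strictly convex in its player's variable. Since $z$ is unconstrained, a variational equilibrium has $e=0$. The remaining condition is the VI with operator $F$. ∎

### B. Additional results and proofs of Section IV

The following lemma lets us build a game from its closed-loop matrix.

**Lemma 3.** *Let $A=aI$ with $0<a<1$, and let $B_i=I$ and $Q_i,R_i\succ0$. Set $\Lambda=\sum_iS_iQ_i$. Suppose that an invertible Schur matrix $\bar A$ satisfies*

$$a(\bar A+\bar A^{-1})=(1+a^2)I+\Lambda.\tag{15}$$

*Then Assumption 1 holds, for any constraint sets as specified there, with closed-loop matrix $\bar A$ and $P_i=Q_i(I-a\bar A)^{-1}$. If in addition $a=1/2$, $\|Q_i\|\le2$, $\|P_i\|\le2$ and $R_i\succeq10NI$ for all $i$, then $F$ is strongly monotone for every $T$.*

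*Proof.* Stabilizability and detectability hold because $A$ is Schur. In the coordinates $(x,\sum_jS_j\lambda_j,\lambda_2,\dots,\lambda_N)$, the matrix $H$ is block triangular, with diagonal blocks

$$\begin{bmatrix}aI+\Lambda/a&-I/a\\-\Lambda/a&I/a\end{bmatrix}\qquad\text{and}\qquad a^{-1}I_{(N-1)n}.$$

By (15), the characteristic polynomial of the first block is $\det(sI-\bar A)\det(sI-\bar A^{-1})$. So $H$ has exactly $n$ stable eigenvalues.

Equation (15) also reads $\Lambda=(a\bar A^{-1}-I)(I-a\bar A)$. Substituting $\lambda_i=P_ix$ in (1) then gives $\lambda_i^+=P_i\bar Ax$ and $x^+=\bar Ax$. The graph of $(P_i)_{i\in\mathcal I}$ is thus the stable subspace.

For the last claim, let $\Gamma$ map the inputs of one agent to $(x[1],\dots,x[T])$. Then $\|\Gamma\|\le\sum_{t\ge0}2^{-t}=2$. The Jacobian of $F$ is the sum of $\operatorname{blkdiag}(I_T\otimes R_i)_{i\in\mathcal I}$ and an $N\times N$ block matrix with blocks $\Gamma^\top\operatorname{blkdiag}(I_{T-1}\otimes Q_i,P_i)\Gamma$. Each block has norm at most $8$, so the second matrix has norm at most $8N$. ∎

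**Proof of Theorem 3(i).** Each agent will exclude a thin wedge of directions from every integrable subspace, and the wedges will cover all directions.

Split $\mathbb R^n$ into $n/2$ coordinate planes, and let $\mathsf J$ rotate each plane by $\pi/2$. In each plane, take the unit vectors at the angles $\pi l/1000$, $l=0,\dots,999$. Call all these vectors $q_1,\dots,q_N$, and note that $\sum_iq_iq_i^\top=500I$. For small $\eta>0$, set $a=1-\eta$ and

$$Q_i=q_iq_i^\top+\eta^2(I-q_iq_i^\top),$$

$$S_i=\beta q_iq_i^\top+\beta'(\mathsf Jq_iq_i^\top-q_iq_i^\top\mathsf J)+\eta^{-1}(I-q_iq_i^\top),$$

with $\beta=0.0161$ and $\beta'=0.0199$. In the basis $(q_i,\mathsf Jq_i)$ of its plane, $S_i$ is $\begin{bmatrix}\beta&\beta'\\\beta'&1/\eta\end{bmatrix}$. Hence $S_i\succ0$ for small $\eta$, and as $\eta\to0$,

$$R_i=S_i^{-1}\to q_iq_i^\top/\beta,\qquad\Lambda\to8.05\,I+9.95\,\mathsf J.$$

The matrix $\bar A_0=(I-\mathsf J)/20$ has inverse $10(I+\mathsf J)$, so it solves (15) for the limiting data. The derivative of $X\mapsto X+X^{-1}$ at $\bar A_0$ is $X\mapsto X-\bar A_0^{-1}X\bar A_0^{-1}$. It is invertible because $\|\bar A_0^{-1}X\bar A_0^{-1}\|=200\|X\|$. By the inverse function theorem, for small $\eta$ equation (15) has a solution $\bar A$ that tends to $\bar A_0$. Lemma 3 applies, and

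$$P_i\to q_iq_i^\top(I-\bar A_0)^{-1}=q_iq_i^\top\,\frac{190I-10\mathsf J}{181}.$$

For $T\ge4$, consider the deviation that displaces only the last four states, by $v/4$, $v/2$, $3v/4$ and $v$. By (4),

$$G_i\preceq\widehat G_i:=\frac1{16}\sum_{s=1}^4\big(s-a(s-1)\big)^2R_i+\frac78Q_i .$$

The matrix $\widehat G_i$ does not depend on $T$, and

$$v^\top(\widehat G_i+P_i)v\to(q_i^\top v)\;q_i^\top(gI-h\mathsf J)v,\qquad g=\frac1{4\beta}+\frac78+\frac{190}{181},\quad h=\frac{10}{181}.\tag{16}$$

Since $g<17.5$, we have $h/g>0.00315>\tan(\pi/1000)$. Thus $\theta:=\arctan(h/g)>\pi/1000$.

Let $v\ne0$, and choose a plane in which $v$ has a nonzero component, with angle $\varphi$. For $q_i$ at angle $\psi$ in that plane, the limit in (16) is a positive multiple of

$$\cos(\varphi-\psi)\cos(\varphi-\psi-\theta).$$

This product is negative when $\varphi-\psi\in(\pi/2,\pi/2+\theta)$ modulo $\pi$. As $\theta>\pi/1000$, one of the chosen angles meets this condition. By compactness of the unit sphere, there are $\gamma>0$ and a small $\eta>0$ such that

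$$\min_{i\in\mathcal I}v^\top(G_i+P_i)v\le-\gamma\|v\|^2\tag{17}$$

for all $v\in\mathbb R^n$ and all $T\ge4$. Since $\mathcal R_i=\mathbb R^n$, the only integrable subspace is $\{0\}$. ∎

**Proof of Theorem 3(ii).** *Upper bound.* It suffices to find $v\ne0$ with $v^\top P_1v\ge0$ and $v^\top P_2v\ge0$, because its span is integrable. Suppose that there is none.

We use Yuan's lemma [16]: if the maximum of two quadratic forms is nonnegative everywhere, then so is some convex combination of them. By compactness, the lemma applies to the forms $-v^\top P_iv-\varepsilon\|v\|^2$ for some $\varepsilon>0$. Hence, for some $\tau\in[0,1]$, the matrix $X=-\tau P_1-(1-\tau)P_2$ has a positive definite symmetric part. With $Q=\tau Q_1+(1-\tau)Q_2$, equation (2) gives

$$A^\top X\bar A=X+Q.$$

For $t\ge0$, both $X+tQ$ and its inverse have positive definite symmetric parts. Thus $\det(X+tQ)>0$ and

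$$\frac{d}{dt}\log\det(X+tQ)=\operatorname{tr}\big((X+tQ)^{-1}Q\big)\ge0,$$

with equality only if $Q=0$. It follows that $\det A\det\bar A\ge1$, with equality only if $Q=0$.

On the other hand, (1) gives $\det H=(\det A)^{1-N}=1/\det A$. The eigenvalues of $H$ other than those of $\bar A$ have modulus at least one, so $|\det A\det\bar A|\le1$. Hence $Q=0$, and some $Q_i$ is zero. By detectability $A$ is Schur, which gives $|\det A\det\bar A|<1$, a contradiction.

*Example.* Let $U$ have ones strictly above the diagonal and zeros elsewhere. Set

$$a=\tfrac12,\qquad D=\tfrac87I+8U,\qquad\bar A=2(I-D^{-1}),$$

and define $\Lambda$ by (15). The matrices $\bar A$ and $\Lambda$ are upper triangular, with diagonal entries $1/4$ and $7/8$, respectively.

Let $Q_1=I$, and let $S_1$ be diagonal with distinct entries in $(1/2,7/8)$. Then $\Lambda-S_1$ has distinct positive eigenvalues, so $\Lambda-S_1=V\Sigma V^{-1}$ with $V$ real and $\Sigma\succ0$ diagonal. Set $S_2=V\Sigma V^\top$, $Q_2=V^{-\top}V^{-1}$ and $R_i=S_i^{-1}$. Then $S_1Q_1+S_2Q_2=\Lambda$, and Lemma 3 applies with $P_1=D$.

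A deviation in the last input alone shows that $G_1\preceq R_1\prec2I$ for every $T$. As $2v^\top Uv=(\mathbf 1^\top v)^2-\|v\|^2$, we obtain

$$v^\top(G_1+P_1)v\le\big(2+\tfrac87-4\big)\|v\|^2=-\tfrac67\|v\|^2\qquad\forall v\in\mathbf 1^\perp .$$

An integrable subspace meets this hyperplane only at zero, so its dimension is at most one. ∎

**Proof of Theorem 3(iii).** In both examples, (17) holds on a subspace of dimension $\kappa_T$. Consider the sphere of radius $\rho$ in that subspace. Since $k<\kappa_T$, the Borsuk–Ulam theorem gives points $\pm x$ on it such that the initial states $\pm(\bar A^T)^{-1}x$ have the same signal $z$.

Choose $i$ that attains the minimum in (17) at $x$. If $W_i(x,z)$ and $W_i(-x,z)$ are finite, then (10) gives

$$\Delta_i(x,-2x,z)+\Delta_i(-x,2x,z)=4x^\top(G_i+P_i)x\le-4\gamma\rho^2.$$

Both deviations are feasible for small $\rho$, and one of them gains at least $2\gamma\rho^2$. ∎

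**Proof of Lemma 1.** Take $\bar A$, $D$ and $\Lambda$ as in (9), so that (15) holds with $a=1/2$. Define symmetric matrices $X_i$ with zero diagonal by $(X_i)_{jl}=(\Xi_i)_{jl}/(D_{ll}-D_{jj})$. Then $X_iD-DX_i=\Xi_i$. Set

$$Q_1=D+\varepsilon X_1,\qquad Q_i=I+\varepsilon X_i\quad(i\ge2).$$

We need positive definite matrices $S_i$ with $\sum_iS_iQ_i=\Lambda$. At $\varepsilon=0$, the diagonal matrices $S_i=\Lambda Q_i^{-1}/N$ are a solution.

The map $(S_1,S_2)\mapsto S_1D+S_2$, from pairs of symmetric matrices to $\mathbb R^{n\times n}$, is onto. Indeed, $S_1$ assigns the skew-symmetric part as above, and $S_2$ then assigns the symmetric part. By the implicit function theorem, the solution extends continuously to small $\varepsilon$.

The strict inequalities $Q_i\succ0$, $\|Q_i\|<2$, $\|Q_iD\|<2$ and $R_i=S_i^{-1}\succ10NI$ hold at $\varepsilon=0$, and hence for small $\varepsilon$. Lemma 3 gives Assumption 1, strong monotonicity and $P_i=Q_iD$. Therefore $\Omega_i=Q_iD-DQ_i=\varepsilon\Xi_i$. ∎

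**Proof of Lemma 2.** *Lower bound.* We have $N\le2\nu-2$. Pad the given forms with zeros to obtain $\Omega_1,\dots,\Omega_{2\nu-2}$, and set $\Omega_0=I$ and $s=\lceil n/\nu\rceil$. We may assume $s\ge2$. It suffices to find unit vectors $v_1,\dots,v_s$ such that

$$v_j^\top\Omega_iv_l=0\qquad\text{for all }j<l,\ \ 0\le i\le2\nu-2.\tag{18}$$

We use the following standard facts [17]. The mod 2 cohomology ring of $(\mathbb{RP}^{n-1})^s$ is $\mathbb F_2[t_1,\dots,t_s]/(t_1^n,\dots,t_s^n)$. Each function in (18) is odd in $v_j$ and in $v_l$, so it is a section of a line bundle with Stiefel–Whitney class $t_j+t_l$. Sections of line bundles have a common zero if the product of their classes is nonzero. It is thus enough to show that $\mathcal V^{2\nu-1}\ne0$ in this ring, where $\mathcal V=\prod_{j<l}(t_j+t_l)$.

By the Vandermonde expansion, $\mathcal V=\sum_\sigma t^\sigma$, where $\sigma$ ranges over the permutations of the vector $\omega=(0,1,\dots,s-1)$. As $\nu$ is a power of two,

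$$\mathcal V^{2\nu-1}=\mathcal V^\nu\,\mathcal V^{\nu-1}=\sum_{\sigma_0,\dots,\sigma_{\nu-1}}t^{\nu\sigma_0+\sigma_1+\dots+\sigma_{\nu-1}}.$$

Let $\omega'$ be the reversal of $\omega$, and consider the exponent $\nu\omega+(\nu-1)\omega'$. Denote by a hat the subtraction of $\frac{s-1}2\mathbf 1$, so that $\hat\omega'=-\hat\omega$. A term has this exponent exactly when

$$\nu\hat\sigma_0=\hat\omega-\hat\sigma_1-\dots-\hat\sigma_{\nu-1}.$$

All hatted vectors have the same Euclidean norm. Equality in the triangle inequality forces $\sigma_0=\omega$ and $\sigma_j=\omega'$ for $j\ge1$. The monomial therefore has coefficient one. Its largest exponent is $\nu(s-1)\le n-1$, so it is nonzero in the quotient ring.

*Upper bound.* We recall the dimension count behind the bound in [12]. The pairs formed by an $s$-dimensional subspace and $N$ forms that vanish on it constitute a manifold of dimension $s(n-s)+N\binom n2-N\binom s2$. If $(N+2)(s-1)>2(n-1)$, this is smaller than $N\binom n2$. Almost every tuple then has no common isotropic subspace of dimension $s$.

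*Equality.* If $N+2$ is a power of two, then $N+2=2\nu$ and the two bounds in (8) agree. This includes $N=2$.

For $3\le N\le6$, we have $\nu=4$, and we use the classical quaternionic forms. Let $r=\lceil n/4\rceil$, and let $\mathsf J_1,\mathsf J_2,\mathsf J_3$ be the left multiplications by the imaginary units on $\mathbb H^r=\mathbb R^{4r}$. These matrices are orthogonal and skew-symmetric, and the product of any two distinct ones is the third up to sign. If $L$ is isotropic for all three, then $L$, $\mathsf J_1L$, $\mathsf J_2L$ and $\mathsf J_3L$ are pairwise orthogonal, so $\dim L\le r$. Restricting the three forms to $\mathbb R^n\subseteq\mathbb R^{4r}$ and adding zero forms gives $\alpha_*(n,N)\le\lceil n/4\rceil$. ∎

## References

[1] E. Benenati and S. Grammatico, "Linear-quadratic dynamic games as receding-horizon variational inequalities," arXiv:2408.15703, 2024.

[2] B. Hu and A. Linnemann, "Toward infinite-horizon optimality in nonlinear model predictive control," *IEEE Trans. Autom. Control*, vol. 47, 2002.

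[3] G. Salizzoni, S. Hall, and M. Kamgarpour, "Bridging finite and infinite-horizon Nash equilibria in linear quadratic games," arXiv:2508.20675, 2025.

[4] A. Monti, B. Nortmann, T. Mylvaganam, and M. Sassano, "Feedback and open-loop Nash equilibria for LQ infinite-horizon discrete-time dynamic games," *SIAM J. Control Optim.*, vol. 62, 2024.

[5] R. Rahimi Baghbadorani and S. Grammatico, "Fast Newton methods for linear-quadratic dynamic games with application to autonomous vehicle platooning and intersection crossing," arXiv:2605.01898, 2026.

[6] G. Salizzoni, S. Hall, B. Nortmann, and M. Kamgarpour, "Stability and equilibrium selection in receding horizon linear-quadratic games," arXiv:2612.03437, 2026.

[7] K. Mount and S. Reiter, "The informational size of message spaces," *J. Econ. Theory*, vol. 8, 1974.

[8] M. Browning and P.-A. Chiappori, "Efficient intra-household allocations: A general characterization and empirical tests," *Econometrica*, vol. 66, 1998.

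[9] R. T. Rockafellar, "Characterization of the subdifferentials of convex functions," *Pacific J. Math.*, vol. 17, 1966.

[10] J.-C. Rochet, "A necessary and sufficient condition for rationalizability in a quasi-linear context," *J. Math. Econ.*, vol. 16, 1987.

[11] K. J. Arrow and G. Debreu, "Existence of an equilibrium for a competitive economy," *Econometrica*, vol. 22, 1954.

[12] J. Buhler, R. Gupta, and J. Harris, "Isotropic subspaces for skewforms and maximal abelian subgroups of $p$-groups," *J. Algebra*, vol. 108, 1987.

[13] X. Bei, S. Chen, J. Guan, Y. Qiao, and X. Sun, "From independent sets and vertex colorings to isotropic spaces and isotropic decompositions," *Proc. ITCS*, 2020; arXiv:1904.03950.

[14] P. V. M. Blagojević and R. Karasev, "Extensions of theorems of Rattray and Makeev," arXiv:1011.0869.

[15] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

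[16] Y. Yuan, "On a subproblem of trust region algorithms for constrained optimization," *Math. Program.*, vol. 47, 1990.

[17] J. Milnor and J. Stasheff, *Characteristic Classes*. Princeton University Press, 1974.
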